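\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\rr{\boldsymbol{\mathit{r}}}
\newcommand\E{\mathbb{E}}

\begin{document}

\title{Performance-Based Pricing and the Probability of Bankruptcy:\\ An Exact Trade-off for Water-Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain, Mai and Vazirani proposed tying the price of cloud resources to the customer's revenue in order to keep him from going bankrupt. They showed that a water-filling price minimizes the fluctuation of one day's profit. We study the probability of bankruptcy itself, when daily demands are independent and identically distributed and the water level is non-negative.

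At equal budgets, water-filling can be worse than a flat fee by an arbitrarily large factor. Our main result is that with $\alpha>1$ times the budget, its bankruptcy probability is at most $\max\{2,\alpha/(\alpha-1)\}$ times that of any adaptive scheme whose prices are non-negative, fair on each day, and payable from the customer's cash. This holds for every finite demand distribution, budget and time horizon. The factor is exact for every $\alpha$, and for $\alpha\le2$ no such scheme that ignores the budget has a better one.

For eventual bankruptcy with positive expected profit, it is enough to add one day's maximum profit to the budget. Water-filling is then at least as safe as every fixed fair non-negative price function, and within a factor $4$ of every adaptive scheme as above.
\end{abstract}

\section{Introduction}

A young company that runs on rented cloud resources receives a bill that follows its usage, whatever its income happens to be. If several bad days come close together, the company runs out of cash and the provider loses a customer. A large provider is much better placed to carry this risk. Jain, Mai and Vazirani \cite{JMV} therefore proposed \emph{performance-based pricing}: charge more for the bundles on which the customer earns well and less for the others, leaving the expected daily payment unchanged.

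The question that motivates their work is which prices make bankruptcy least likely. Their answer concerns a single day. Among non-negative prices with the right expectation, the \emph{water-filling} price, which takes all revenue above a level $L$, minimizes the deviation of the daily profit from its mean, as measured by any moment of order greater than one.

Two obstacles separate this answer from the question. First, the probability of bankruptcy is not the expectation of a convex function of profit. A customer who is slightly short of what he needs is helped by randomness, so steadier profits can hurt him. Second, bankruptcy unfolds over time. A provider who knows the customer's budget, and the date until which he must survive, can revise the prices every morning. Water-filling uses none of this information.

In this paper we show that both effects are real, and we determine exactly how much they can be worth when water-filling is given a proportionally larger budget.

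\subsection{Related work}

Water-filling is a close relative of the stop-loss contract of insurance, whose optimality for convex measures of risk goes back to Arrow \cite{Arrow} and Ohlin \cite{Ohlin}. Our Lemma~\ref{lem:day} adapts their argument. In the compound Poisson model of ruin, making the claims less variable does lower the probability of eventual ruin \cite{AA}. For general random walks, the classical comparison is weaker: less variable steps give a smaller expectation of every increasing \emph{convex} function of the largest cumulative loss \cite{Stoyan}; see \cite{Hajek} for an extension to queues with dependent arrivals. Whitt \cite{Whitt} showed, in the language of queues, that convexity cannot be dropped. These results therefore do not compare bankruptcy probabilities in our setting.

Minimizing the probability of ruin adaptively is a classical control problem, usually treated through its dynamic programming equation \cite{Schmidli}. With finitely many actions it is a solvency game, as defined by Berger, Kapur, Schulman and Vazirani \cite{BKSV}. Optimal strategies in these games can have a complicated structure \cite{BKSV,GLMOW}, and their value can be approximated in exponential time \cite{BBEK}. We are not aware of an earlier distribution-free, constant-factor comparison of a fixed contract with all adaptive ones at every horizon.

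We borrow three general ideas. Bounding all strategies at once by a function that cannot drift down in expectation is the method of Dubins and Savage \cite{DS}. Giving a simple rule more resources than its competitor is resource augmentation \cite{KP}. Finally, the count of excursions in Section~\ref{sec.long} imitates the excursion formula for the scale function of a L\'evy process without upward jumps \cite[Chapter~VII]{Bertoin}.

\subsection{Our results and techniques}

We assume that demands on different days are independent and identically distributed, and that $L\ge0$. A competing scheme chooses a fair non-negative price function each day, using the whole history. It is \emph{affordable} if it never bills more than the customer can pay. Write $\psi^\pi_T(b)$ for the probability that a customer with budget $b$ goes bankrupt within $T$ days under scheme $\pi$, and $\psi^*_T(b)$ for the same probability under water-filling.

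Our main result, Theorem~\ref{thm:main}, is that for every $\alpha>1$, every finite or infinite $T$, and every scheme $\pi$ affordable at $b$,
\[
\psi^*_T(\alpha b)\;\le\;\max\Big\{2,\frac{\alpha}{\alpha-1}\Big\}\,\psi^\pi_T(b).
\]
In particular, \emph{with twice the budget, water-filling has at most twice the optimal risk}. The expected profit may have either sign. The factor is exact for every $\alpha$. For $\alpha\le2$, no scheme that has to serve all budgets with one rule can improve on it (Theorem~\ref{thm:tight}), so water-filling is a best possible scheme of this kind. Schemes that leave bills unpaid are covered too, with an extra term for the provider's bad debt.

The proof has two parts. We look at the moments when the water-filling customer is in debt, and divide the debt by the fall from his previous peak. The expectation of the largest such ratio is a lower bound on the risk of \emph{every} affordable scheme. To compare this quantity with $\psi^*_T(\alpha b)$, we deal out the days of one rich customer to two poorer ones, in such a way that the bankruptcy of the former forces a large ratio for one of the latter.

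For eventual bankruptcy with positive expected profit, we can add $L$ to the budget instead of multiplying it. Note that $L$ is the largest profit that water-filling leaves on any one day. We prove $\psi^*_\infty(b+L)\le\psi^p_\infty(b)$ for every fixed fair non-negative price function $p$ (Theorem~\ref{thm:static}), and $\psi^*_\infty(b+L)\le4\psi^\pi_\infty(b)$ for every affordable scheme $\pi$ (Theorem~\ref{thm:four}). The first inequality fails if $L$ is replaced by any smaller multiple of $L$. We do not know the best constant in the second.

\section{An insightful example}
\label{sec.example}

Consider a customer who has an outage on each day with probability $\delta$. On such a day he rents nothing and loses \$1. Every other day is a working day. It is busy with probability $\lambda<1$, in which case he earns \$2, and otherwise it is slow and he earns \$1. The provider charges a flat fee of \$1 per working day, so the customer's cash moves by $+1$, $0$ or $-1$. Let $\delta<(1-\delta)\lambda$. By the gambler's ruin formula, starting from an integer budget $k$, his cash eventually becomes negative with probability
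\begin{equation}\label{eq:flat}
\Big(\frac{\delta}{(1-\delta)\lambda}\Big)^{k+1}.
\end{equation}

Water-filling charges $2-\lambda$ on busy days and $1-\lambda$ on slow days. The expected payment is the same, and every working day now leaves a profit of exactly $L=\lambda$. But a single working day no longer pays for an outage. From any budget less than $k+1-\lambda$, the customer goes bankrupt if exactly $k+1$ of the first $k+2$ days are outages. This has probability
\begin{equation}\label{eq:wf}
(k+2)\,\delta^{k+1}(1-\delta).
\end{equation}

For $\lambda=0.99$, $\delta=0.01$ and $k=0$, the change of prices raises the risk from about $1.02\%$ to at least $1.98\%$. In general, the ratio of \eqref{eq:wf} to \eqref{eq:flat} tends to $(k+2)\lambda^{k+1}$ as $\delta\to0$, and this is unbounded. So water-filling has no guarantee at equal budgets. On the other hand, these additional bankruptcies occur by a margin of only $1-\lambda$, which suggests that a little more cash should prevent them.

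\section{Model and definitions}

We repeat the one-day model of \cite{JMV} over time. Demand vectors $\rr_1,\rr_2,\ldots$ are drawn independently from a probability mass function $f>0$ on a finite set $S$. The customer's revenue on demand $\rr$ is $v(\rr)\in\mathbb R$. It is net of all expenses other than the cloud bill, and so may be negative. The provider has a starting price function $q$, with expectation $c=\E\, q(\rr)$. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

\begin{definition}
A price function $p:S\to\mathbb R$ is \emph{fair} if $\E\, p(\rr)=c$. The \emph{water-filling price} is $p^*(\rr)=(v(\rr)-L)^+$, where the \emph{water level} $L$ is chosen to make it fair.
\end{definition}

Throughout, we assume $0<c\le\E\, v(\rr)^+$, that is, the expected bill can be met from the profitable days. Then $L$ is unique and $L\ge0$. The daily profit under water-filling is
\[
X=\min\{v(\rr),L\}.
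\]
Every fair price function gives the same expected profit $\mu=\E\, v(\rr)-c$.

\begin{definition}
A \emph{scheme} $\pi$ chooses for each day $t$ a fair non-negative price function $p_t$, depending on $\rr_1,\ldots,\rr_{t-1}$ and possibly on independent coin tosses. A customer with \emph{budget} $b\ge0$ has cash
\[
B_0=b,\qquad B_t=B_{t-1}+v(\rr_t)-p_t(\rr_t).
\]
He goes \emph{bankrupt} on day $\tau=\inf\{t:B_t<0\}$. We put $\psi^\pi_T(b)=\Pr[\tau\le T]$ and $\psi^\pi_\infty(b)=\Pr[\tau<\infty]$.
\end{definition}

We write $\psi^p_T$ for the scheme that uses $p$ every day, and $\psi^*_T$ when $p=p^*$.

A scheme could meet the fairness condition on paper by putting an enormous price on a rare demand and charging nothing otherwise. Such a bill would not be paid. The next definition keeps track of this.

\begin{definition}
The \emph{unpaid part} of the bill on a day $t\le\tau$ is
\[
U_t=\big(p_t(\rr_t)-(B_{t-1}+v(\rr_t))^+\big)^+ .
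\]
It can be positive only when $t=\tau$. The provider's \emph{bad debt} is $u^\pi_T(b)=\E\sum_{t\le\min\{\tau,T\}}U_t$. A scheme is \emph{affordable at $b$} if $u^\pi_\infty(b)=0$. It is \emph{budget-oblivious} if it is affordable at every $b\ge0$.
\end{definition}

A scheme affordable at $b$ may be designed for that budget and for a particular horizon. It may even take all of the customer's cash on some days. Water-filling is budget-oblivious because $p^*\le v^+$.

Finally, let $X_1,X_2,\ldots$ be independent copies of $X$. The \emph{walk}, its \emph{record} and its \emph{drawdown} are
\[
W_t=X_1+\cdots+X_t,\qquad R_t=\max_{0\le j\le t}W_j,\qquad D_t=R_t-W_t,
\]
where $W_0=0$. Thus $\psi^*_T(b)$ is the probability that $W_t<-b$ for some $t\le T$.

\section{A guarantee for every horizon}
\label{sec.main}

We need three lemmas for the main theorem. Call $\varphi:\mathbb R\to[0,1]$ a \emph{test function} if it equals $1$ on $(-\infty,0)$ and is convex, non-increasing and Lipschitz on $[0,\infty)$. It may jump at $0$. The first lemma says that only an unpaid bill can take advantage of this jump.

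\begin{lemma}\label{lem:day}
Let $\varphi$ be a test function with Lipschitz constant $\kappa$ on $[0,\infty)$. Let $z\ge0$, let $p$ be fair and non-negative, and let $u=\E\,(p-(z+v)^+)^+$. Then
\[
\E\,\varphi(z+v-p)\;\ge\;\E\,\varphi(z+X)-\kappa u .
\]
\end{lemma}

\begin{proof}
Let $Y=v-\min\{p,(z+v)^+\}$. Then $v-p\le Y\le v$ and $\E[Y-X]=u$. Let $-g$ be the right derivative of $\varphi$ at $z+L$, so that $0\le g\le\kappa$. We claim that for every demand,
\begin{equation}\label{eq:tangent}
\varphi(z+Y)\ge\varphi(z+X)-g\,(Y-X).
\end{equation}
If $z+v<0$, then $Y=v=X$. Otherwise both $z+Y$ and $z+X$ lie in $[0,\infty)$. On this interval the convex function $y\mapsto\varphi(y)+gy$ is minimized at $z+L$, and is non-increasing to the left of that point. If $v\ge L$, then $X=L$ and \eqref{eq:tangent} follows from the first property. If $v<L$, then $Y\le X<L$ and it follows from the second.

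Take expectations in \eqref{eq:tangent}, and use $\varphi(z+v-p)\ge\varphi(z+Y)$.
\end{proof}

Next we construct test functions from the walk. Fix $d\ge0$. For $z\ge0$ and an integer $n\ge0$, define
\[
F_n(z)=\max_{0\le t\le n}\frac{(z+W_t)^-}{\max\{D_t,d\}},
\]
with $0/0=0$. The parameter $d$ serves only to control the effect of bad debt.

\begin{lemma}\label{lem:certificate}
Let $T$ be finite. If $\pi$ is affordable at $b$, then $\psi^\pi_T(b)\ge\E\, F_T(b)$. If $d>0$, then every scheme satisfies $\psi^\pi_T(b)\ge\E\, F_T(b)-u^\pi_T(b)/d$.
\end{lemma}

\begin{proof}
Put $\varphi_n(z)=\E\, F_n(z)$ for $z\ge0$, and $\varphi_n(z)=1$ for $z<0$. For $z\ge0$ we have $(z+W_t)^-\le D_t$, so $0\le F_n(z)\le1$. Each realization of $F_n$ is convex, non-increasing and piecewise linear, and there are finitely many realizations. Hence $\varphi_0,\ldots,\varphi_T$ are test functions with a common Lipschitz constant $\kappa$. If $d>0$ we can take $\kappa=1/d$. Also $\varphi_0=0$ on $[0,\infty)$.

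We first show that
\begin{equation}\label{eq:sub}
\varphi_{n+1}(z)\le\E\,\varphi_n(z+X)\qquad\text{for }z\ge0 .
\end{equation}
Condition on $X_1$. If $z+X_1<0$, use $F_{n+1}(z)\le1$. Otherwise, restart the walk after day $1$, with budget $z+X_1$. For each day $t\ge1$ the numerator $(z+W_t)^-$ stays the same. The drawdown becomes $\max_{1\le j\le t}W_j-W_t\le D_t$, so the ratio can only grow. The ratio for $t=0$ is zero. Therefore $\E[F_{n+1}(z)\mid X_1]\le\varphi_n(z+X_1)$, which proves \eqref{eq:sub}.

Now run $\pi$ from budget $b$. Let $\Phi_t=\varphi_{T-t}(B_t)$ if $t<\tau$, and $\Phi_t=1$ otherwise. Condition on a history with $\tau\ge t$, including the choice of $p_t$, and apply Lemma~\ref{lem:day} and \eqref{eq:sub} at $z=B_{t-1}$. This gives
\[
\E\,\Phi_t\ge\E\,\Phi_{t-1}-\kappa\,\E[U_t;\ \tau\ge t].
\]
Sum over $t=1,\ldots,T$. Since $\Phi_0=\E\, F_T(b)$ and $\E\,\Phi_T=\psi^\pi_T(b)$, both claims follow.
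\end{proof}

A bankruptcy need not make $F_T$ large, because a long fall may end only just below zero. The third lemma shows that such narrow failures cannot account for most of the risk. Fix $1<\alpha\le2$, $b\ge0$ and a finite $T$. For $s>0$, let $Q(s)$ be the probability of the event
\[
\mathcal A(s):\qquad D_t>\max\Big\{\alpha b,\ \frac{b+R_t}{s}\Big\}\quad\text{for some }t\le T.
\]

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6.1in}
$\textsc{Interleave}(b,s_1,s_2,T)$

\textbf{Input:} Two independent copies of the walk, both at time $0$.

\textbf{Output:} A sequence of $T$ steps.

\smallskip
Repeat $T$ times:
\begin{enumerate}
\item For $i=1,2$, let $W^i$ and $R^i$ be the current position and record of copy $i$, and let $h_i=(b+R^i)/s_i$.
\item Choose the copy with the smaller $h_i$, breaking ties in favor of copy $1$.
\item Advance that copy by one step, and output the step.
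\end{enumerate}
\end{minipage}}
\caption{Building one walk from two.}
\label{alg:split}
\end{figure}

\begin{lemma}\label{lem:split}
If $s_1,s_2>0$ and $s_1+s_2=2/\alpha$, then $\psi^*_T(\alpha b)\le Q(s_1)+Q(s_2)$.
\end{lemma}

\begin{proof}
Run the procedure in Figure~\ref{alg:split}. The choice of copy depends only on steps already revealed, so the output steps are independent copies of $X$. Their partial sums are the successive values of $W^1+W^2$. Hence $\psi^*_T(\alpha b)$ is the probability that $W^1+W^2<-\alpha b$ after some round.

The values $h_1,h_2$ change only when the advancing copy sets a new record. So a copy is only ever set aside while it stands at its record. Both copies also start at their records. It follows that in every round, the copy that is not advanced stands at its record.

Suppose that $W^1+W^2<-\alpha b$ after a round in which copy $i$ was advanced, and let $j$ be the other copy. Then $W^j=R^j\ge0$, so $W^i<0$. This round therefore set no record, and we still have $h_i\le h_j$. Using $\alpha\le2$, the drawdown of copy $i$ satisfies
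\[
R^i-W^i\;>\;\alpha b+R^1+R^2\;\ge\;\frac{\alpha}{2}\,(2b+R^1+R^2)\;=\;\frac{s_1h_1+s_2h_2}{s_1+s_2}\;\ge\;h_i .
\]
The first inequality also shows that it exceeds $\alpha b$. Copy $i$ has made at most $T$ steps, so $\mathcal A(s_i)$ holds for it. A union bound over the two copies completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha>1$, $b\ge0$ and $T\in\{1,2,\ldots,\infty\}$. Every scheme $\pi$ that is affordable at $b$ satisfies
\[
\psi^*_T(\alpha b)\le\max\Big\{2,\frac{\alpha}{\alpha-1}\Big\}\,\psi^\pi_T(b).
\]
Moreover, if $\alpha\le2$ and $b>0$, then every scheme $\pi$, affordable or not, satisfies
\[
\psi^*_T(\alpha b)\le\frac{\alpha}{\alpha-1}\Big(\psi^\pi_T(b)+\frac{u^\pi_T(b)}{\alpha b}\Big).
\]
\end{theorem}

\begin{proof}
The case $T=\infty$ follows by taking limits. The case $\alpha>2$ follows from $\alpha=2$, since $\psi^*_T$ is non-increasing in the budget. So let $T$ be finite and $\alpha\le2$, and set $d=\alpha b$.

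Let $0<s<1$. If $\mathcal A(s)$ holds, as witnessed by day $t$, then $D_t>d$ and
\[
F_T(b)\ge\frac{-b-W_t}{D_t}=1-\frac{b+R_t}{D_t}>1-s .
\]
The interval $I=(2/\alpha-1,\,1)$ is contained in $(0,1)$, has length $2-2/\alpha$, and is mapped onto itself by $s\mapsto2/\alpha-s$. By Lemma~\ref{lem:split},
\begin{align*}
\E\, F_T(b)&=\int_0^1\Pr[F_T(b)>1-s]\,ds\;\ge\;\int_I Q(s)\,ds\\
&=\frac12\int_I\big(Q(s)+Q(2/\alpha-s)\big)\,ds\;\ge\;\Big(1-\frac1\alpha\Big)\psi^*_T(\alpha b).
\end{align*}
Both statements now follow from Lemma~\ref{lem:certificate}.
\end{proof}

If no daily bill exceeds $P$, then $u^\pi_T(b)\le P\,\psi^\pi_T(b)$. This gives a comparison with ordinary list prices, which need not be affordable.

\begin{corollary}
If $\pi$ never charges more than $P$ on one day, then $\psi^*_T(2b)\le(2+P/b)\,\psi^\pi_T(b)$ for all $b>0$ and all $T$.
\end{corollary}

\section{A matching lower bound}

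The two terms in the factor of Theorem~\ref{thm:main} have different causes. The term $2$ comes from the example of Section~\ref{sec.example}. The term $\alpha/(\alpha-1)$ comes from a provider who knows the budget and stakes all of it on the first day.

\begin{theorem}\label{thm:tight}
Let $\alpha>1$ and $0<C<\max\{2,\alpha/(\alpha-1)\}$. There are an instance with $\mu>0$, a budget $b$, a finite horizon $T$ and a scheme $\pi$ affordable at $b$ such that $\psi^*_T(\alpha b)>C\,\psi^\pi_T(b)$. If $C<\alpha/(\alpha-1)$, they can be chosen so that every budget-oblivious scheme $\pi'$ satisfies $\psi^{\pi'}_T(\alpha b)>C\,\psi^\pi_T(b)$.
\end{theorem}

\begin{proof}
For $C<2$, use Section~\ref{sec.example} with $b=k=0$ and $T=2$. The flat fee is affordable, and the ratio of \eqref{eq:wf} to \eqref{eq:flat} tends to $2$ as $\delta\to0$ and $\lambda\to1$. Since water-filling is budget-oblivious, it remains to prove the last statement.

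Let $b=1$, let $T$ be large, and put
\[
K=\alpha+1/T,\qquad L=T^{-3},\qquad\lambda=(1+L)/K<1 .
\]
There are three demands. An outage has probability $\delta$ and revenue $-K$. A working day is busy with probability $\lambda$ and slow otherwise, and has revenue $K$ in both cases. Let $c=(1-\delta)(K-L)$. Then the water level is $L$, and $\mu>0$ for small $\delta$. Below, the constants in $O(\cdot)$ depend only on $T$ and $\alpha$.

On day $1$, the scheme $\pi$ charges $1$ if the day is busy, $1+K$ if it is slow, and $0$ for an outage. The expected price is $(1-\delta)(1+K-\lambda K)=c$. A busy day leaves cash $K$, and a slow day leaves cash $0$. From day $2$ on, $\pi$ uses water-filling, so it is affordable at $1$. Bankruptcy requires an outage on day $1$, or a slow first day and a later outage, or two outages. Hence
\[
\psi^\pi_T(1)\le\delta\big(1+(1-\lambda)T\big)+O(\delta^2).
\]

Now let $\pi'$ be budget-oblivious, and let $\Gamma_t$ be the total profit of its first $t\le T$ days. As long as no outage has occurred, affordability at budget $0$ gives $0\le\Gamma_t\le TK$. It also forces the price of an outage on the next day to be at most $TK$. By fairness, the expected profit on that day, given that it is a working day, is at most $L+\delta TK/(1-\delta)$. So, conditioned on no outage in the first $t$ days, $\Gamma_t$ has mean at most $TL+O(\delta)$. By Markov's inequality, $\Gamma_t<1/T$ with conditional probability at least $1-1/T-O(\delta)$.

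If $\Gamma_t<1/T$, an outage on day $t+1$ bankrupts a customer with budget $\alpha$. Summing over the day of the first outage gives
\[
\psi^{\pi'}_T(\alpha)\ge\delta\,(T-1)-O(\delta^2).
\]
As $\delta\to0$, the ratio of the two bounds tends to $(T-1)/(1+(1-\lambda)T)$. As $T\to\infty$, this tends to $\alpha/(\alpha-1)$.
\end{proof}

\section{A guarantee for the long run}
\label{sec.long}

In the last construction $L$ is negligible and $\alpha$ may be close to $1$. So adding $L$ to the budget gives no constant factor for finite horizons. We now show that it does for the infinite horizon. In this section we assume $\mu>0$, which implies $L>0$, and we drop the subscript $\infty$.

We begin with fixed price functions, the class considered in \cite{JMV}. For a random variable $Y$, let $\sigma_Y(z)$ be the probability that a walk started at $z$, with independent steps distributed as $Y$, is never negative. Thus $\sigma_Y(z)=0$ for $z<0$. Let $\Sigma_Y(z)=\int_{-\infty}^z\sigma_Y(y)\,dy$. This function is convex because $\sigma_Y$ is non-decreasing. The following is an integrated form of Lindley's equation \cite{Lindley}.

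\begin{lemma}\label{lem:lindley}
If $Y$ is bounded with mean $\mu>0$, then $\E\,\Sigma_Y(z+Y)=\Sigma_Y(z)+\mu$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Conditioning on the first step gives $\sigma_Y(z)=\E\,\sigma_Y(z+Y)$ for $z\ge0$. Integrating, we see that $\E\,\Sigma_Y(z+Y)-\Sigma_Y(z)$ is constant on $[0,\infty)$. By the strong law of large numbers, $\sigma_Y(z)\to1$ as $z\to\infty$. So the constant is $\E\, Y$.
\end{proof}

\begin{theorem}\label{thm:static}
Let $\mu>0$, $b\ge0$ and $0<\theta\le1$. Every fair non-negative price function $p$, affordable or not, satisfies $\psi^*(b+\theta L)\le\psi^p(b)/\theta$. In particular, $\psi^*(b+L)\le\psi^p(b)$.
\end{theorem}

\begin{proof}
Let $Y=v-p$, and let $h$ be convex on $\mathbb R$ with right derivative $g$ at $L$. For each demand, either $X=L$ or $Y\le X<L$. As in Lemma~\ref{lem:day}, this gives $h(Y)\ge h(X)+g\,(Y-X)$, and so $\E\, h(Y)\ge\E\, h(X)$. Apply this to $h(y)=\Sigma_Y(z+y)$, and use Lemma~\ref{lem:lindley} for both $X$ and $Y$. We find that $w=\Sigma_X-\Sigma_Y$ satisfies
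\[
\E\, w(z+X)\ge w(z)\qquad\text{for }z\ge0 .
\]

Let $Z_0=b$ and $Z_t=(Z_{t-1}+X_t)^+$. Since $w$ vanishes on $(-\infty,0]$, the process $w(Z_t)$ is a submartingale. Stop it when $Z_t$ first exceeds $b$, which happens almost surely because $\mu>0$. The final position is $b+O$ with $0<O\le L$. The stopped process is bounded, so $\E\, w(b+O)\ge w(b)$. Since $\sigma_X-\sigma_Y=\psi^p-\psi^*$ on $[0,\infty)$, this says that
\[
\E\int_b^{b+O}\psi^*(y)\,dy\;\le\;\E\int_b^{b+O}\psi^p(y)\,dy .
\]
The right side is at most $\psi^p(b)\,\E\, O$. Restricting the integral on the left to $[b,b+\theta O]$ shows that the left side is at least $\theta\,\psi^*(b+\theta L)\,\E\, O$.
\end{proof}

In the mechanism of \cite{JMV}, the customer reports his revenue function and receives the water-filling price for the report. Every report leads to a fair non-negative price function. So even for a customer who cares only about survival, a lie is worth at most $L$ dollars.

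\begin{corollary}
Let $\mu>0$. No report gives a customer with budget $b$ a lower probability of eventual bankruptcy than the truthful report gives him with budget $b+L$.
\end{corollary}

For adaptive schemes we need a new test function. Call $t$ a \emph{record time} if $t=0$ or $W_t>R_{t-1}$. A \emph{block} consists of a record time and all later days before the next record time. Since $\mu>0$, the record times cut the walk into finite, independent, identically distributed pieces. Let $H\in(0,L]$ be the position of the walk at the first positive record time. Let $A\ge0$ be the maximum of $-W_t$ over the first block. For $z\ge0$, let $J(z)$ be the number of blocks in which $z+W_t$ is negative at some time, and let $G(z)=\E\, J(z)$. Recall that $\psi^*(0)<1$ for a walk with positive drift.

\begin{lemma}\label{lem:blocks}
The function $G$ is non-increasing, and the following hold for $z\ge0$.
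\begin{enumerate}
\item $\psi^*(z)\le G(z)\le\psi^*(z)/(1-\psi^*(z))$.
\item $\E[J(z)\mid X_1]\le1+G(z)$. If $z+X_1\ge0$, then also $\E[J(z)\mid X_1]\le G(z+X_1)$.
\item Let $V$ have density $\Pr[H>y]/\E H$ on $[0,L]$. Then $\overline G(z)=\E\, G(z+V)$ is convex, non-increasing and Lipschitz on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity is clear. We have $\Pr[J(z)\ge1]=\psi^*(z)$. At the record time following the $j$-th counted block, the walk starts afresh from a positive position. So $\Pr[J(z)\ge j+1]\le\psi^*(z)\Pr[J(z)\ge j]$, which gives the first claim.

Given the walk up to the first positive record time, the later blocks contribute $G(z+H)\le G(z)$ in expectation. This proves the first half of the second claim, and also
\begin{equation}\label{eq:renewal}
G(z)=\Pr[A>z]+\E\, G(z+H).
\end{equation}
For the second half, restart the walk after day $1$. Every positive record time of the original walk is a record time of the restarted walk. So on days $1,2,\ldots$ the new blocks refine the old ones, and at least as many of them contain a negative value of $z+W_t$. Day $0$ contributes no negative value.

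For the third claim, note that $\overline G(z)=\frac{1}{\E H}\,\E\int_z^{z+H}G(y)\,dy$. For $z<z'$, equation \eqref{eq:renewal} gives
\[
\overline G(z)-\overline G(z')=\frac1{\E H}\int_z^{z'}\big(G(y)-\E\, G(y+H)\big)\,dy=\frac1{\E H}\int_z^{z'}\Pr[A>y]\,dy .
\]
The last integrand is bounded, non-negative and non-increasing.
\end{proof}

\begin{theorem}\label{thm:four}
Let $\mu>0$, $b\ge0$ and $0<\theta\le1$. Every scheme $\pi$ that is affordable at $b$ satisfies
\[
\psi^*(b+\theta L)\le\frac1\theta\,\min\Big\{4,\ \frac1{1-\psi^*(0)}\Big\}\,\psi^\pi(b).
\]
\end{theorem}

\begin{proof}
If $v\ge0$ then $\psi^*=0$, so assume that some demand has negative revenue. Fix $a\ge0$, and let $\varphi$ be the test function with
\[
\varphi(z)=\frac{\overline G(z+a)}{1+G(a)}\qquad\text{for }z\ge0 .
\]
For $z\ge0$ and $y\ge a$, the second part of Lemma~\ref{lem:blocks} gives
\[
G(z+y)\le\E[G(z+X+y);\ z+X\ge0]+(1+G(a))\Pr[z+X<0].
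\]
Averaging over $y=a+V$, we obtain $\varphi(z)\le\E\,\varphi(z+X)$. Applying Lemma~\ref{lem:day} day by day, as in Lemma~\ref{lem:certificate}, shows that for every finite $T$,
\[
\varphi(b)\le\Pr[\tau\le T]+\E[\varphi(B_T);\ \tau>T].
\]

The last term tends to zero. Indeed, fix a level $\ell$. Since prices are non-negative, a long enough run of a demand with negative revenue bankrupts any customer with cash at most $\ell$. So there are $n$ and $\eta>0$, independent of $T$, with
\[
\eta\Pr[\tau>T,\ B_T\le\ell]\le\Pr[T<\tau\le T+n],
\]
and the right side tends to zero as $T\to\infty$. The event $B_T>\ell$ contributes at most $\varphi(\ell)$, which tends to zero as $\ell\to\infty$ by the first part of Lemma~\ref{lem:blocks}.

Hence $\psi^\pi(b)\ge\varphi(b)$. The density of $V$ is non-increasing on $[0,L]$, so $\Pr[V\le\theta L]\ge\theta$. Using the first part of Lemma~\ref{lem:blocks} in both the numerator and the denominator of $\varphi(b)$, we get
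\begin{equation}\label{eq:a}
\psi^\pi(b)\ge\theta\,\big(1-\psi^*(a)\big)\,\psi^*(a+b+\theta L).
\end{equation}
The choice $a=0$ gives one of the two bounds.

For the other, let $a$ be a median of $M=\max_{t\ge0}(-W_t)$. Then $\psi^*(a)=\Pr[M>a]\le\frac12\le\Pr[M\ge a]$. Restarting the walk when it first reaches $-a$ or below shows that $\psi^*(a+z)\ge\Pr[M\ge a]\,\psi^*(z)$ for all $z\ge0$. So the right side of \eqref{eq:a} is at least $\theta\,\psi^*(b+\theta L)/4$.
\end{proof}

\begin{remark}
The dependence on $\theta$ in both theorems has the right order. In Section~\ref{sec.example}, take $b=k$ and $\lambda$ slightly less than $1/(1+\theta)$, so that $b+\theta L<k+1-\lambda$. The ratio of \eqref{eq:wf} to \eqref{eq:flat} then approaches $(k+2)/(1+\theta)^{k+1}$. This is at least $1/(e\theta)$ when $k+1=\lfloor1/\theta\rfloor$. When $k=0$ it exceeds $1$ for every $\theta<1$, so the full amount $L$ is needed for the factor $1$ in Theorem~\ref{thm:static}.
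\end{remark}

\begin{remark}\label{rem:gap}
The factor $1$ does not extend to adaptive schemes. Take the three demands from the proof of Theorem~\ref{thm:tight}, now with a large integer $K$ and with $L=1$, $\lambda=1/K$, $\delta=1/(2K)$. Lemma~\ref{lem:lindley} at $z=0$ gives $\sigma_X(0)=\mu/(1-\delta)$. Also $\sigma_X(j)=(1-\delta)\sigma_X(j+1)$ for integers $0\le j<K$. Hence $\psi^*(L)\to1/2$ and $\sigma_X(K)\to\sqrt e/2$ as $K\to\infty$.

Let $\pi$ charge $K$ on slow days and nothing otherwise, up to and including the first busy day, and then switch to water-filling. This is fair and affordable at $0$. A busy day precedes the first outage with probability tending to $2/3$, so $\psi^\pi(0)\to1-\sqrt e/3$. Thus $\psi^*(L)/\psi^\pi(0)>1.11$ for large $K$.
\end{remark}

\section{Discussion}

Water-filling needs to know neither how much cash the customer has nor how long he must survive. Theorems~\ref{thm:main} and~\ref{thm:tight} show that, in the worst case and for $\alpha\le2$, it loses exactly as much as any scheme must lose by not knowing the budget. When revenue is monotone in the resources rented, the water-filling price is monotone as well. In that case the guarantees come without the distortion, noted in \cite{JMV}, of charging more for a smaller bundle.

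Two quantitative questions remain. For $\theta=1$, the best universal constant in Theorem~\ref{thm:four} lies between $1.11$ and $4$. For $\alpha>2$, we do not know whether another budget-oblivious scheme has a factor smaller than $2$.

Our proofs rely on two features of the model. Lemma~\ref{lem:split} exchanges days between two customers, so it needs independent, identically distributed demands. Lemma~\ref{lem:day} needs fairness on each day, which excludes a provider who lends by waiving early bills and recovering them later. It would be interesting to find a comparably simple scheme for Markovian demands, or for a provider who offers a bounded line of credit.

\begin{thebibliography}{99}

\bibitem{Arrow} K.~J. Arrow. Uncertainty and the welfare economics of medical care. \emph{American Economic Review}, 53, 1963.

\bibitem{AA} S.~Asmussen and H.~Albrecher. \emph{Ruin Probabilities}. Second edition, World Scientific, 2010.

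\bibitem{BKSV} N.~Berger, N.~Kapur, L.~J. Schulman and V.~V. Vazirani. Solvency games. In \emph{FSTTCS}, 2008.

\bibitem{Bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{BBEK} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami and A.~Ku\v{c}era. Approximating the termination value of one-counter MDPs and stochastic games. arXiv:1104.4978, 2011.

\bibitem{DS} L.~E. Dubins and L.~J. Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.

\bibitem{GLMOW} Q.~Guilmant, F.~Luca, R.~Mayr, J.~Ouaknine and J.~Worrell. On periodic and aperiodic optimal strategies in solvency games. arXiv:2609.19438, 2026.

\bibitem{Hajek} B.~Hajek. The proof of a folk theorem on queuing delay with applications to routing in networks. \emph{Journal of the ACM}, 30, 1983.

\bibitem{JMV} K.~Jain, T.~Mai and V.~V. Vazirani. A performance-based scheme for pricing resources in the cloud. arXiv preprint, October 2016.

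\bibitem{KP} B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. \emph{Journal of the ACM}, 47, 2000.

\bibitem{Lindley} D.~V. Lindley. The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society}, 48, 1952.

\bibitem{Ohlin} J.~Ohlin. On a class of measures of dispersion with application to optimal reinsurance. \emph{ASTIN Bulletin}, 5, 1969.

\bibitem{Schmidli} H.~Schmidli. \emph{Stochastic Control in Insurance}. Springer, 2008.

\bibitem{Stoyan} D.~Stoyan. \emph{Comparison Methods for Queues and Other Stochastic Models}. Wiley, 1983.

\bibitem{Whitt} W.~Whitt. Minimizing delays in the GI/G/1 queue. \emph{Operations Research}, 32, 1984.

\end{thebibliography}

\end{document}
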